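# Separation axioms for universal tests and optimal superfarthingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe constructed optimal tests and an optimal superfarthingale over computably regular (SCT₃) spaces. We determine how much separation results of this kind require. Let $X$ be a countably based $T_0$ space. Our main theorem is that Martin-Löf's universal test theorem holds for probability measures on $X^\omega$, relative to all sufficiently strong oracles, if and only if $X$ is what we call Cauchy–Hausdorff. This condition lies strictly between being Hausdorff and being metrizable, and for quasi-Polish spaces it is equivalent to being Hausdorff. Its effective form gives optimal tests and optimal integral tests without an oracle. We also prove two equivalences for prediction against Radon forecasts. One strategy that reads names of the moves can learn, almost surely, every real probability induced by a c.e. strategy if and only if $X$ is computably Hausdorff (SCT₂). The corresponding statement for name-independent strategies holds relative to some oracle if and only if $X$ is metrizable.

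## 1 Introduction

Algorithmic randomness and algorithmic probability each begin with a universal object. Martin-Löf [10] found one test that detects every effective failure of randomness. Solomonoff [15] showed that one semimeasure learns every computable measure. Miyabe [11] carried both ideas to computable topological spaces, using a superfarthingale in place of a semimeasure. He assumed the computable regularity axiom SCT₃, so all of his spaces are metrizable.

In this paper we ask over which spaces such universal objects exist. We obtain three exact answers, and the three classes of spaces are different. All measures are Borel probability measures.

Theorem 2 is the main result. For an arbitrary countably based $T_0$ space $X$, it says that the following are equivalent.

- For all sufficiently strong oracles $Z$, every $Z$-computable measure on $X^\omega$ has a universal test relative to $Z$.
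- $X$ is *Cauchy–Hausdorff*: countably many covering conditions define a notion of Cauchy filter for which each Cauchy filter converges to all of its cluster points.

Theorem 1 says that the effective form of this condition gives optimal tests, optimal integral tests and an optimal betting strategy, with no oracle. It covers all SCT₃ spaces, all computably Hausdorff computable quasi-Polish spaces, and further spaces. For example, the real line with the rationals declared open is Cauchy–Hausdorff. The real line with the irrationals declared open is not.

Theorem 3 concerns almost-sure convergence of predictions to a real probability whose density with respect to Radon forecasts is given by a c.e. strategy. A single strategy achieves this convergence if and only if the space is SCT₂. No oracle is involved, but strategies may depend on the names of the moves. Theorem 4 says that, if strategies must be independent of names, the condition becomes metrizability, up to an oracle.

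Earlier existence theorems give sufficient conditions. Hertling and Weihrauch [6] obtained a universal test when upper bounds on the measures of finite unions of base sets can be enumerated. Gács [5] and Hoyrup and Rojas [7] treated computable metric spaces. The closest work besides [11] is Miyabe's [12], which shows that a universal test can fail to exist and studies weakenings of SCT₃. We know of no earlier necessary and sufficient condition on the space.

Our existence proof lifts a function to Cantor space, cuts it down there, and returns by minimizing over a compact set. The last step is borrowed from class tests [1] and from Shen's theorem on images of random sequences (see [2]). The necessity proof extracts the covering conditions from a diagonal construction against all candidate tests.

Section 3 introduces Cauchy–Hausdorff spaces and proves existence. Section 4 proves necessity. Section 5 treats convergence and independence from names.

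## 2 Preliminaries

We assume basic computability theory. The uniform measure on Cantor space $2^\omega$ is $\lambda$. A statement holds *for all sufficiently strong oracles* if there is an $A$ such that it holds for every $Z\ge_T A$.

### 2.1 Computable topology

Let $\mathcal P$ be the power set of $\mathbb N$ with the Scott topology, whose base sets are $\{y: D\subseteq y\}$ for finite $D$. Throughout, $X$ is a nonempty subspace of $\mathcal P$, and $D,E,N$ are finite subsets of $\mathbb N$. We put
$$[D]=\{x\in X: D\subseteq x\},\qquad [u]=[\{u\}].$$
Identifying a point with the set of indices of its basic neighbourhoods puts any countably based $T_0$ space in this form. For a computable topological space this gives an equivalent presentation [20]. We present $X^\omega$ by identifying $(x_j)_j$ with $\{\langle j,u\rangle:u\in x_j\}$.

All names are lists, in which pauses are allowed.

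- A name of a point $x$ lists the elements of $x$.
- A name of an open set $O$ lists finite sets $D$ with $O=\bigcup[D]$.
- A name of a lower semicontinuous $f:X\to[0,\infty]$ lists pairs $(D,q)$, with $q\ge 0$ rational, such that $f(x)=\sup\{q:(D,q)\text{ is listed},\ D\subseteq x\}$. Here $\sup\emptyset=0$. The same formula extends $f$ to $\mathcal P$.
- A name of a measure $\mu$ lists all $(D_1,\dots,D_k,q)$ with $q$ rational and $q<\mu([D_1]\cup\dots\cup[D_k])$.

An open set or a function with a computable name is *c.e.*, and a measure with a computable name is *computable*. The integral $\int f\,d\mu$ can be approximated from below from names of $f$ and $\mu$. Hence a product of uniformly computable measures is computable.

The space $\mathcal M$ of measures has the topology generated by the sets $\{\mu:\mu(O)>q\}$. We also regard $\mu$ as the measure $B\mapsto\mu(B\cap X)$ on $\mathcal P$. We call $\mu$ *Radon* if every open set is approximated in measure by compact subsets. Finitely supported measures are Radon, and so are all measures when $X$ is a Borel subset of $\mathcal P$.

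Let $H$ be a c.e. family of finite sets with $[D]=\emptyset$ for all $D\in H$. Two sets $y,y'\in\mathcal P$ *clash* if $y\cup y'$ includes a member of $H$. We use two of Weihrauch's axioms [18, 19].

- **SCT₂.** There is such an $H$ for which any two distinct points of $X$ clash.
- **SCT₃.** There is a c.e. relation $R$ with $[D']=\bigcup\{[D]:(D,D')\in R\}$ for all $D'$. Moreover, from $(D,D')\in R$ we can enumerate a family $L$ such that $\bigcup_{E\in L}[E]$ is disjoint from $[D]$ and includes $X\setminus[D']$.

The axiom SCT₂ holds if and only if $x\ne x'$ is semidecidable from names [18, Theorem 7]. Under SCT₃ the indicator function of each base set is, uniformly, the supremum of a computable sequence of computable functions $X\to[0,1]$ [19, Theorem 4.1(5)].

### 2.2 Algorithmic randomness

A *$\mu$-test* is a uniformly c.e. sequence of open sets $V_n$ with $\mu(V_n)\le2^{-n}$. A test $(W_n)$ is *universal* if $\bigcap_nV_n\subseteq\bigcap_nW_n$ for every test $(V_n)$. It is *optimal* if for every test $(V_n)$ there is a $c$ with $V_{n+c}\subseteq W_n$ for all $n$.

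A *$\mu$-integral test* is a c.e. function $t$ with $\int t\,d\mu\le1$. It is *optimal* if it dominates every $\mu$-integral test up to a constant factor.

Optimal tests are universal. If $t$ is an optimal integral test, then the sets $\{t>2^n\}$ form a universal test, because $\sum_{n\ge1}1_{V_n}$ is an integral test for every test $(V_n)$.

### 2.3 Game-theoretic probability

A *play* is a sequence $p_1,x_1,p_2,x_2,\dots$ of forecasts $p_n\in\mathcal M$ and outcomes $x_n\in X$, with a name for each move.

**Definition 1.** A (c.e.) *strategy* $T$ is a machine that reads the names of $p_1,x_1,\dots,x_{n-1},p_n$ and writes a name of a function $g_n^T:X\to[0,\infty]$, its *bet*. Its *capital* is $T_0=1$ and $T_n=g^T_n(x_n)$. It is *solvent* in round $n$ if
$$\int g_n^T\,dp_n\le T_{n-1}.$$
It is *safe* if it is solvent in every round of every play. It is *extensional* if $T_n$ is a c.e. function on $(\mathcal M\times X)^n$, uniformly in $n$.

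Every list of pairs names some function, so the strategies can be effectively enumerated. The same holds for the extensional strategies. A safe extensional strategy is a non-negative *c.e. superfarthingale* with initial value 1, as in [17]. The construction in [11] selects approximations by reading a name of the forecast. Theorems 3 and 4 show that this freedom matters.

**Definition 2.** A safe strategy $S$ is *strongly optimal* for a class of strategies if each $T$ in the class has a constant $c$ such that, in every play, $T_n\le cS_n$ whenever $T$ is solvent in rounds $1,\dots,n$. If no class is mentioned, we mean all strategies.

Here $T$ is judged only on the forecasts actually made, in the spirit of Dawid's prequential principle [4]. In the same way, a $\mu$-test has to respect only $\mu$.

The optimality of [11] compares $S$ only with competitors that are solvent in all plays. Our existence results give that comparison too. Our necessity results do not apply to it, since it implies no separation axiom. Indeed, over the Sierpiński space $\{\bot,\top\}$ every finite part of a name of a forecast extends to a name of $\delta_\top$. Every safe strategy is then bounded by the constant strategy 1.

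## 3 Optimal test

### 3.1 Cauchy–Hausdorff spaces

In a metric space, a Cauchy filter with a cluster point converges to that point. We isolate this property.

A *rule* is a pair $(D,L)$, where $L$ is a family of finite sets. A set $y\in\mathcal P$ *obeys* it if $D\not\subseteq y$ or $E\subseteq y$ for some $E\in L$. A *Cauchy system* is a sequence of rules obeyed by all points of $X$. Thus each of its rules records an open cover $[D]\subseteq\bigcup_{E\in L}[E]$. A set $y\in\mathcal P$ is *Cauchy* if it obeys all the rules. The system $(D_i,L_i)_i$ is *effective* if $(D_i)$ is computable and the $L_i$ are uniformly c.e.

A point $x\in X$ is a *cluster point* of $y$ if $[D]\ne\emptyset$ for all finite $D\subseteq x\cup y$. We say that $y$ *converges* to $x$ if $x\subseteq y$.

**Definition 3.** The space $X$ is *Cauchy–Hausdorff* if it has a Cauchy system in which every Cauchy set converges to all of its cluster points. It is *effectively Cauchy–Hausdorff* if it has an effective Cauchy system and a family $H$ as in Section 2.1 such that, for every Cauchy $y$ and every $x\in X$, either $x\subseteq y$ or $x$ clashes with $y$.

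Taking $H=\{D:[D]=\emptyset\}$ shows that $X$ is Cauchy–Hausdorff if and only if it is effectively so relative to some oracle.

We call $X$ *effectively complete* if it is the set of all Cauchy sets of some effective system. These spaces are the effective $\Pi^0_2$ subsets of $\mathcal P$. Up to computable isomorphism they are the precomputable quasi-Polish spaces [3, Theorem 12 and Definition 13], and they include the computable quasi-Polish spaces.

**Proposition 1.** *Every SCT₃ space, and every effectively complete SCT₂ space, is effectively Cauchy–Hausdorff. Every effectively Cauchy–Hausdorff space is SCT₂.*

*Proof.* Assume SCT₃. For each $(D,D')\in R$ with its family $L$, take the rule $(\emptyset,\{D'\}\cup L)$, and put $D\cup E$ into $H$ for all $E\in L$. Suppose that a Cauchy set $y$ does not clash with $x$, and let $u\in x$. Choose $(D,\{u\})\in R$ with $D\subseteq x$. No member of the corresponding $L$ is included in $y$, so $u\in y$.

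If $X$ is effectively complete and SCT₂, then a Cauchy set is a point of $X$. It therefore equals $x$ or clashes with $x$.

For the last claim, let $x\neq x'$ be points, say with $x\not\subseteq x'$. Since $x'$ is Cauchy, it clashes with $x$. ∎

**Example 1.** For $G\subseteq\mathbb R$, let $\mathbb R_G$ be the real line with $G$ added as an open set. We use the index 0 for $G$ and positive indices for the rational open intervals. Let $H$ consist of the pairs of disjoint intervals. Then $\mathbb R_G$ is SCT₂.

The space $\mathbb R_{\mathbb Q}$ is not regular, since the closure of $I\cap\mathbb Q$ includes the interval $I$. It is effectively Cauchy–Hausdorff. To see this, take the rules that the proof above gives for the usual real line. For each rational $q$, add the rule that $y$ contains 0 or an interval whose closure misses $q$. A Cauchy set that does not clash with $x$ contains all intervals around $x$, and it contains 0 if $x$ is rational.

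The space $\mathbb R_{\mathbb R\setminus\mathbb Q}$ is not Cauchy–Hausdorff. Fix a Cauchy system, and let $y_r$ be the set of intervals containing the real $r$. For each rule, the set of $r$ for which $y_r$ violates it is locally closed in the usual topology. It contains no rational, so it is nowhere dense. By Baire's theorem $y_r$ is Cauchy for some irrational $r$. The point $y_r\cup\{0\}$ is a cluster point of $y_r$ to which $y_r$ does not converge.

### 3.2 Transfer to Cantor space

We first represent a measure by a sampling process, an idea studied by Schröder and Simpson [14]. The proof uses the splitting argument of Jones and Plotkin [9].

**Lemma 1.** *From a name of $\mu$ we can compute locally constant maps $\Phi_0\subseteq\Phi_1\subseteq\cdots$ from $2^\omega$ to finite sets such that $\Phi=\bigcup_s\Phi_s:2^\omega\to\mathcal P$ has distribution $\mu$.*

*Proof.* Consider distributions $\rho$ with dyadic weights on finitely many finite sets. Write $\rho\le\rho'$ if $\rho(O)\le\rho'(O)$ for all upward closed $O\subseteq\mathcal P$. Call $\rho$ *small* if $\rho(O)<\mu(O)$ whenever $O$ is the upward closure of a nonempty family of nonempty sets in the support of $\rho$. Smallness is semidecidable from the name of $\mu$. It implies $\rho(O)\le\mu(O)$ for all open $O$.

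Start with the distribution of $y\cap\{0,\dots,k\}$ under $\mu$. Lower each positive weight on a nonempty set strictly, to a dyadic number, moving total mass less than $2^{-k}$ to $\emptyset$. The result $\rho_k$ is small, and $\rho_k(O)\to\mu(O)$ for every finite union $O$ of base sets. Hence each small $\rho$ satisfies $\rho\le\rho_k$ for all large $k$.

The small distributions are therefore directed. By searching, we can compute a chain $\delta_\emptyset=\sigma_0\le\sigma_1\le\cdots$ of small distributions that eventually lies above each of them. By the integral max-flow min-cut theorem, $\sigma_s$ and $\sigma_{s+1}$ have a dyadic coupling concentrated on pairs $D\subseteq D'$. Using it, we refine a map $\Phi_s$ with distribution $\sigma_s$ to a map $\Phi_{s+1}\supseteq\Phi_s$ with distribution $\sigma_{s+1}$.

For every finite union $O$ of base sets we get $\lambda(\Phi^{-1}O)=\sup_s\sigma_s(O)=\mu(O)$. These sets determine the measure. ∎

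Fix a family $H$ as in Section 2.1. For $D\in H$ the set $\{z:D\subseteq\Phi(z)\}$ is open and null, so it is empty. Thus no $\Phi(z)$ clashes with itself. For a lower semicontinuous $G:2^\omega\to[0,\infty]$ and $y\in\mathcal P$, put
$$G_*(y)=\inf\{G(z):\Phi(z)\text{ does not clash with }y\},\qquad\inf\emptyset=\infty.$$

**Lemma 2.** *The function $G_*$ is lower semicontinuous, and a name of it is computable from names of $G$ and $\mu$. Moreover $\int G_*\,d\mu\le\int G\,d\lambda$.*

*Proof.* List $(D,q)$ if the open sets $\{G>q\}$ and $\{z:\Phi(z)\text{ clashes with }D\}$ cover $2^\omega$. This is semidecidable by compactness. If $(D,q)$ is listed and $D\subseteq y$, then $G_*(y)\ge q$. If $G_*(y)>q$, compactness gives a finite $D\subseteq y$ for which $(D,q)$ is listed. So the list names $G_*$. The inequality follows from $G_*(\Phi(z))\le G(z)$. ∎

The next lemma takes the place of [11, Lemma 2].

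**Lemma 3.** *Suppose we are given names of $\mu$ and $f:X\to[0,\infty]$, a list of the rationals below some $c\in[0,\infty]$, and a rational $\varepsilon>0$.*

*(a) If $X$ is effectively Cauchy–Hausdorff, we can compute a name of a function $g$ with $\int g\,d\mu\le c$, such that $g\ge f$ on $X$ whenever $\int f\,d\mu+\varepsilon\le c$.*

*(b) If $X$ is SCT₂, we can compute a name of a function $g$ with $\int g\,d\mu\le c$, such that $g\ge f$ $\mu$-almost everywhere whenever $\mu$ is Radon and $\int f\,d\mu+\varepsilon\le c$.*

*Proof.* It suffices to compute a lower semicontinuous $t\ge0$ on $2^\omega$ with $\int t\,d\lambda<\varepsilon$ and
$$(f\circ\Phi+t)_*\ge f,\tag{1}$$
everywhere on $X$ in case (a), and almost everywhere for Radon $\mu$ in case (b).

Indeed, write $f\circ\Phi+t$ as the increasing limit of non-negative rational step functions $G_k$. Let $G$ be the supremum of those $G_k$ with $\int G_k\,d\lambda<c$, and put $g=G_*$. Lemma 2 gives $\int g\,d\mu\le c$. If $\int f\,d\mu+\varepsilon\le c$, then every $G_k$ is used, so (1) applies to $g$.

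(a) For each rule $(D_i,L_i)$ and each $s$, the set
$$\{z: D_i\subseteq\Phi_s(z)\text{ and no }E\in L_i\text{ is included in }\Phi(z)\}$$
is effectively closed relative to the name of $\mu$. It is null, because all points of $X$ obey the rule. So for each $k$ we can find a clopen superset $C_{i,s,k}$ of measure less than $\varepsilon2^{-i-s-k-4}$.

Put $t=\sum_{i,s,k}1_{C_{i,s,k}}$. Then $t(z)=\infty$ whenever $\Phi(z)$ is not Cauchy. If $\Phi(z)$ is Cauchy and does not clash with $x\in X$, then $x\subseteq\Phi(z)$, so $f(\Phi(z))\ge f(x)$. This proves (1).

(b) For a finite $D$ and a clopen $C\subseteq2^\omega$, let
$$O(D,C)=\{x\in X:\text{for all }z\notin C,\ D\subseteq\Phi(z)\text{ or }\Phi(z)\text{ clashes with }x\}.$$
This set is open, and we can compute a name of it. To see this, apply Lemma 2 to the indicator of $C\cup\{z:D\subseteq\Phi(z)\}$.

Enumerate all triples $(D_k,q_k,r_k)$ such that $(D_k,q_k)$ occurs in the name of $f$ and $r_k<\mu([D_k])$ is rational. For each $k$, search for a clopen $C_k$ with
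$$q_k\lambda(C_k)<\varepsilon2^{-k-2},\qquad\mu\big([D_k]\cap O(D_k,C_k)\big)>r_k.$$
Let $t=\sum q_k1_{C_k}$, summed over the successful searches. On $O(D_k,C_k)$ the left side of (1) is at least $q_k$. So (1) holds almost everywhere if all searches succeed.

Suppose that $\mu$ is Radon. Choose a compact $K\subseteq[D_k]$ with $\mu(K)>r_k$. The set $B$ of all $y\in\mathcal P$ that clash with every point of $K$ is open, by compactness of $K$. By SCT₂ it includes $X\setminus[D_k]$. Hence the closed set
$$\{z:D_k\not\subseteq\Phi(z),\ \Phi(z)\notin B\}$$
is null. It has clopen supersets $C$ of arbitrarily small measure, and each of them satisfies $K\subseteq O(D_k,C)$. So the $k$-th search succeeds. ∎

### 3.3 Existence of optimal objects

**Theorem 1.** *Let $X$ be effectively Cauchy–Hausdorff. For every oracle $Z$, including $Z=\emptyset$, each $Z$-computable measure on $X$ or on $X^\omega$ has an optimal test and an optimal integral test relative to $Z$. There is also a strongly optimal strategy over $X$.*

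*Proof.* Applying the rules and the family $H$ in each coordinate shows that $X^\omega$ is effectively Cauchy–Hausdorff. So it suffices to treat $X$. We suppress $Z$.

Enumerate the c.e. functions as $f_0,f_1,\dots$. Apply Lemma 3(a) to $f_e$ with $c=2$ and $\varepsilon=1$, obtaining $g_e$. Then $\sum_e2^{-e-2}g_e$ is an optimal integral test.

Enumerate the uniformly c.e. sequences $(V^e_n)_n$ of open sets. Apply Lemma 3(a) to the indicator of $V^e_n$ with $c=2^{1-n}$ and $\varepsilon=2^{-n}$, obtaining $g_{e,n}$. Put
$$W_n=\bigcup_e\{g_{e,n+e+3}>1/2\}.$$
Then $\mu(W_n)\le\sum_e2^{-n-e-1}=2^{-n}$. If $(V_n^e)_n$ is a test, then $V^e_{n+e+3}\subseteq W_n$.

For a strategy $T$, define a process $T'$ with $T'_0=2$. Its bet in round $n$ is the output of Lemma 3(a) for
$$\mu=p_n,\qquad f=g_n^T+2^{-n},\qquad c=T'_{n-1},\qquad\varepsilon=2^{-n}.$$
Then $T'$ is always solvent. As long as $T$ is solvent, induction gives
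$$T'_n\ge T_n+2^{-n}.\tag{2}$$
Let $T^0,T^1,\dots$ enumerate all strategies. Then $S=\sum_e2^{-e-2}(T^e)'$ is safe and strongly optimal. ∎

## 4 Necessity of the Cauchy–Hausdorff condition

### 4.1 The characterization

**Theorem 2.** *For a countably based $T_0$ space $X$, the following are equivalent.*

1. *$X$ is Cauchy–Hausdorff.*
2. *For all sufficiently strong oracles $Z$, every $Z$-computable measure on $X^\omega$ has an optimal test and an optimal integral test relative to $Z$.*
3. *For all sufficiently strong oracles $Z$, every $Z$-computable measure on $X^\omega$ has a universal test relative to $Z$.*
4. *Relative to some oracle, there is a strongly optimal strategy over $X$.*

Any two presentations of a space are equivalent relative to some oracle. So the theorem also shows that being Cauchy–Hausdorff is a topological property.

One cannot replace $X^\omega$ by $X$ in statement 3. The Sierpiński space is not Hausdorff, but on a finite space the largest null open set gives a universal test.

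Call a sequence of measures $(\mu_j)$ on $X$ *$Z$-coverable* if there are uniformly $Z$-c.e. open sets $W_{j,n}$ such that, for all $j,n,u$,
$$\mu_j(W_{j,n})\le2^{-n},\qquad \mu_j([u])=0\ \Rightarrow\ [u]\subseteq W_{j,n}.\tag{3}$$

**Proposition 2.** *Suppose that $X$ is not Cauchy–Hausdorff. For every oracle $A$ there are $Z\ge_TA$ and a uniformly $Z$-computable sequence of discrete measures on $X$ that is not $Z$-coverable.*

*Proof (of Theorem 2 from Proposition 2).* Statement 1 implies 2 and 4 by the relativization of Theorem 1, and 2 implies 3. It remains to derive from 3, and from 4, that for all sufficiently strong $Z$ every uniformly $Z$-computable sequence $(\mu_j)$ is $Z$-coverable.

Assume 3, and let $(W_n)$ be a universal test for $\mu=\prod_j\mu_j$. Write $\xi^{j,x}$ for the sequence $\xi$ with its $j$-th entry replaced by $x$. Put
$$W_{j,n}=\{x:\mu\{\xi:\xi^{j,x}\in W_{n+1}\}>1/2\}.$$
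These sets are uniformly $Z$-c.e. open. Fubini's theorem and Markov's inequality give $\mu_j(W_{j,n})\le2^{-n}$. If $\mu_j([u])=0$, then the null open set $\{\xi:\xi_j\in[u]\}$ is a constant test. So it is included in $W_{n+1}$, and $[u]\subseteq W_{j,n}$.

Assume 4, and let $Z$ compute the oracle in question. Let $g_j$ be the first bet of the strongly optimal strategy against $\mu_j$. If $\mu_j([u])=0$, the first bet $\infty\cdot1_{[u]}$ is solvent, so $g_j=\infty$ on $[u]$. Hence $W_{j,n}=\{g_j>2^n\}$ satisfies (3). ∎

The rest of this section proves Proposition 2. Fix $A$.

There is an index $u$ such that, in every Cauchy system, some Cauchy set $y$ with $u\notin y$ has a cluster point in $[u]$. Otherwise we could choose a system for each $u$ that excludes this, and their union would witness Definition 3. Fix such a $u$, and put $U=[u]$ and $F=X\setminus U$.

Call $(D,L)$ an *$F$-rule* if all points of $F$ obey it. In that case all points of $X$ obey $(D,L\cup\{\{u\}\})$. Hence:

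> $(*)$ For every countable family of $F$-rules, some $y\in\mathcal P$ obeys them all and has a cluster point in $U$.

In particular $F\ne\emptyset$, since otherwise $(\emptyset,\emptyset)$ would be an $F$-rule.

We shall build the measures by slowly revealing where their mass goes. Against each candidate for (3) we first try to move too much mass into one of its sets. If this is impossible, we keep the mass of one measure in $F$, and we leave undecided a shrinking portion that the candidate cannot afford to approach. The ways of continuing this construction form countably many $F$-rules. Then $(*)$ supplies a point of $U$ that the candidate misses.

### 4.2 Conditions

Let $\Omega$ be the disjoint union of the *columns* $\Omega_j=\{j\}\times2^\omega$, each carrying the measure $\lambda$. A *stage* is a locally constant map $\varphi$ from $\Omega$ to finite sets such that $[\varphi(z)]\ne\emptyset$ for all $z$, and $\varphi=\emptyset$ on all but finitely many columns. A stage is a finite object. A *history* is a nonempty finite sequence of stages that is pointwise nondecreasing.

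The oracle $Z$ will be the join of $A$ with an infinite nondecreasing sequence of stages. For a history $\eta$, let $W^e_{j,n}(\eta)$ be the open set that the $e$-th oracle machine enumerates on input $(j,n)$, using computations that consult only $A$ and the entries of $\eta$. This set grows with $\eta$. Its union along $Z$ is written $W^e_{j,n}(Z)$. Every uniformly $Z$-c.e. array of open sets has this form for some $e$.

A point $z\in\Omega$ is *exposed* to an open set $W$ at the stage $\varphi$ if $F\cap[\varphi(z)]$ meets the closure of $W$ in $X$. This depends only on $\varphi(z)$, so the exposed points of a column form a clopen set.

**Definition 4.** A *condition* $\gamma$ consists of the following data.

- A history $\eta$ with last stage $\varphi$, and a number $J$ such that $\varphi=\emptyset$ on the columns $j\ge J$.
- A finite set $I$ of *active* indices. Each $i\in I$ has its own column $j_i<J$, a number $n_i$, and a nonempty clopen set $P_i\subseteq\Omega_{j_i}$. We write $P=\bigcup_{i\in I}P_i$.
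- A locally constant *target* map $\ell:\big(\bigcup_{j<J}\Omega_j\big)\setminus P\to X$ with $\varphi(z)\subseteq\ell(z)$. On the columns $j_i$ its values lie in $F$.
- A finite set $D$ with $F\cap[D]\ne\emptyset$ and $\varphi(z)\subseteq D$ for all $z\in P$.

A *continuation* of $\gamma$ is a history $\eta'$, equal to or extending $\eta$, whose last stage $\varphi'$ satisfies $\varphi'(z)\subseteq\ell(z)$ on the domain of $\ell$ and $F\cap[\varphi'(z)]\ne\emptyset$ on $P$. The columns $j\ge J$ are unrestricted. The *score* of the continuation is
$$\sum_{i\in I}\frac{\lambda\{z\in P_i: z\text{ is exposed to }W^i_{j_i,n_i}(\eta')\text{ at }\varphi'\}}{\lambda(P_i)}.$$
Let $\kappa(\gamma)$ be the supremum of the scores. Note that $\eta$ itself is a continuation.

An index $e$ is *defeated* in $\gamma$ if, for some $j$ and $n$, the points $z\in\Omega_j$ with a target $\ell(z)\in W^e_{j,n}(\eta)$ have measure greater than $2^{-n}$.

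A condition $\gamma'$ *extends* $\gamma$ if $\eta'$ properly extends $\eta$, $J'>J$, $\ell'$ extends $\ell$, and each $i\in I$ stays active with the same $j_i,n_i$ and with $P_i'\subseteq P_i$ of at most half the measure.

**Lemma 4.** *Let $\gamma$ be a condition, $e\notin I$, $a\in F\cap[D]$ and $\varepsilon>0$. Then $\gamma$ has an extension $\gamma'$ such that:*

1. *$\kappa(\gamma')\le\kappa(\gamma)+\varepsilon$;*
2. *$e$ is active or defeated in $\gamma'$, and $I'\subseteq I\cup\{e\}$;*
3. *$D'\subseteq a$;*
4. *$\varphi'(z)\supseteq\ell(z)\cap\{0,\dots,e\}$ on the domain of $\ell$.*

*Proof.* Put $\beta=\kappa(\gamma)$. Choose $n$ with $2^{-n}\le\varepsilon/2$, and a power of two $m\ge2$ with
$$(1-1/m)(\beta+\varepsilon/2)>\beta.\tag{4}$$
Split each $P_i$ into clopen parts $P_i^1,\dots,P_i^m$ of equal measure, and put $P^r=\bigcup_{i\in I}P_i^r$.

First append a stage that adds $\ell(z)\cap\{0,\dots,e\}$ to $\varphi(z)$ on the domain of $\ell$. Give the target $a$ to all of $P\cup\Omega_J$.

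We now take turns $r=1,\dots,m$. At the start of turn $r$ we have a history with last stage $\varphi$, a number $j>J$, and a locally constant target map $\ell^*$ on all columns below $j$. They satisfy:

- $\varphi\subseteq\ell^*$ on these columns, and $\varphi=\emptyset$ on the others;
- $\ell^*$ extends $\ell$ and maps $P$ into $F$;
- $\ell^*=a$ on $P^r\cup\dots\cup P^m$.

Initially $j=J+1$.

Let $\gamma_r$ be the condition obtained from these data by removing the targets from $P^r$. It has $j$ in place of $J$ and the sets $P_i^r$ in place of the $P_i$. Its finite set is the union of the values of $\varphi$ on $P^r$, which is a subset of $a$. Apply the first of the following cases that holds.

*Case 1: $\kappa(\gamma_r)>\beta+\varepsilon/2$.* Pass to a continuation $\eta'$ of $\gamma_r$ with score above $\beta+\varepsilon/2$, and let $\varphi'$ be its last stage. Give each $z\in P_i^r$ a target in $F\cap[\varphi'(z)]$. If $z$ is exposed to $W^i_{j_i,n_i}(\eta')$, choose the target in the closure of that set.

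*Case 2: this case has not been used before, and some continuation $\eta'$ of $\gamma_r$, with last stage $\varphi'$, exposes a subset of $\Omega_j$ of measure above $2^{-n}$ to $W^e_{j,n}(\eta')$.* Pass to $\eta'$. Give each $z\in P^r$ a target in $F\cap[\varphi'(z)]$. Give each exposed $z\in\Omega_j$ a target in $[\varphi'(z)]\cap W^e_{j,n}(\eta')$. This set is nonempty, because an open set that meets the closure of a set also meets the set. From now on $e$ is defeated.

After Case 1 or Case 2, increase $j$ so that $\varphi'=\emptyset$ on all columns from $j$ on. Give every point $z$ in an earlier column that still lacks a target any target in $[\varphi'(z)]$. All new targets can be chosen to depend only on the column and on $\varphi'(z)$, so the target map is locally constant. Then go to the next turn.

*Case 3: otherwise.* Stop. If Case 2 has been used, put $\gamma'=\gamma_r$. If it has not, obtain $\gamma'$ from $\gamma_r$ by making $e$ active, with $j_e=j$, $n_e=n$, $P_e=\Omega_j$ and $J'=j+1$. In either situation every continuation of $\gamma'$ is a continuation of $\gamma_r$. Since Cases 1 and 2 do not apply,
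$$\kappa(\gamma')\le\beta+\varepsilon/2+2^{-n}\le\beta+\varepsilon.$$
The other requirements hold by construction.

It remains to show that Case 3 occurs. Suppose it does not. Then Case 1 is used at least $m-1$ times. The final history is a continuation of $\gamma$, because the final target map extends $\ell$ and maps $P$ into $F$. A point exposed in Case 1 is still exposed at the end, as its target witnesses. Since $\lambda(P_i^r)=\lambda(P_i)/m$, each use of Case 1 contributes more than $(\beta+\varepsilon/2)/m$ to the score for $\gamma$. By (4) that score exceeds $\beta=\kappa(\gamma)$, a contradiction. ∎

### 4.3 Construction of the measures

*Proof (of Proposition 2).* We define countable families $\Gamma_e$ of conditions. The only member of $\Gamma_0$ has a history consisting of the empty stage, with $J=0$ and $I=D=\emptyset$. Its value of $\kappa$ is 0.

For $\gamma\in\Gamma_e$, apply Lemma 4 with the index $e$, with $\varepsilon=2^{-e-2}$, and with each $a\in F\cap[D]$. Let $L_\gamma$ be the family of finite sets $D'$ that arise. This family is countable. For each $D'\in L_\gamma$, put one corresponding extension of $\gamma$ into $\Gamma_{e+1}$. By item 3 of the lemma, $(D,L_\gamma)$ is an $F$-rule. By item 1, all these conditions have $\kappa\le1/2$.

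We need one more family of rules. Whenever $F\cap[D]$ misses the closure of $[N]$, the pair
$$\big(D,\ \{E:[E]\cap[N]=\emptyset\}\big)\tag{5}$$
is an $F$-rule.

By $(*)$, some $y$ obeys all the rules $(D,L_\gamma)$ and (5), and has a cluster point $x\in U$. The rules $(D,L_\gamma)$ yield a chain of extensions $\gamma_0,\gamma_1,\dots$ with $\gamma_k\in\Gamma_k$, whose finite sets $D_k$ are all included in $y$. Let $\eta_k$ be the history of $\gamma_k$. Let $(\varphi_s)_s$ be the union of these histories, and let $Z$ be its join with $A$.

The union $\ell$ of the target maps is defined almost everywhere on each column, because $J\to\infty$ and the measures of the sets $P_i$ tend to 0. It takes countably many values. Item 4 of Lemma 4 gives $\bigcup_s\varphi_s(z)=\ell(z)$ on its domain. Let $\mu_j$ be the distribution of $\ell$ on $\Omega_j$. Then
$$\mu_j([E_1]\cup\dots\cup[E_k])=\sup_s\lambda\{z\in\Omega_j:E_i\subseteq\varphi_s(z)\text{ for some }i\}.$$
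So the $\mu_j$ are uniformly $Z$-computable discrete measures on $X$.

Fix $e$. We show that the array $W^e_{j,n}(Z)$ violates (3). If $e$ is defeated in $\gamma_{e+1}$, then $\mu_j(W^e_{j,n}(Z))>2^{-n}$ for some $j$ and $n$.

Otherwise $e$ is active in every $\gamma_k$ with $k>e$. All targets on the column $j_e$ lie in $F$, so $\mu_{j_e}(U)=0$. It suffices to show that $x\notin W^e_{j_e,n_e}(Z)$.

Suppose instead that $x\in[N]\subseteq W^e_{j_e,n_e}(\eta_k)$ for some $N$ and some $k>e$. If $F\cap[D_k]$ missed the closure of $[N]$, rule (5) would give $E\subseteq y$ with $[E\cup N]=\emptyset$. This is impossible, since $x$ is a cluster point of $y$. So $F\cap[D_k]$ meets the closure of $[N]$.

On the set $P_e$ of $\gamma_k$, the last stage of $\eta_k$ takes values included in $D_k$. Hence every point of $P_e$ is exposed at that stage. This gives $\kappa(\gamma_k)\ge1$, a contradiction. ∎

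## 5 Optimal superfarthingale

### 5.1 Convergence to the real probability

As in [11, Section 5.2], a strategy $T$ induces in round $n$ the measure with density
$$\overline T_n=g_n^T/T_{n-1}$$
with respect to $p_n$.

**Definition 5.** An *environment* for $T$ is a random play on a probability space with a filtration $(\mathcal F_n)$. The name of $p_n$ is $\mathcal F_{n-1}$-measurable, and the name of $x_n$ is $\mathcal F_n$-measurable. Almost surely, for all $n$:

- $p_n$ is Radon and $0<T_{n-1}<\infty$;
- the conditional distribution of $x_n$ given $\mathcal F_{n-1}$, called the *real probability*, is $\overline T_n\,dp_n$.

A safe strategy $S$ *learns* $T$ if in every environment for $T$, almost surely, $0<S_n<\infty$ for all $n$ and
$$h_n=\int\Big(\sqrt{\overline S_n}-\sqrt{\overline T_n}\Big)^2dp_n\to0.$$

In an environment, $T$ is almost surely solvent in every round. The forecasts need not be computable.

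The next lemma is Vovk's argument [16], also used in [8, 11].

**Lemma 5.** *Suppose that $S$ is safe and that, in an environment for $T$, we have $T_n\le cS_n$ almost surely for all $n$. Then $0<S_n<\infty$ almost surely, and*
$$\mathbb E\exp\Big(\tfrac12\sum_nh_n\Big)\le\sqrt c.$$

*Proof.* Positivity of $S_n$ follows from that of $T_n$. Finiteness follows by induction from safety, since the real probability is absolutely continuous with respect to $p_n$. We have
$$\int\sqrt{\overline S_n\overline T_n}\,dp_n\le1-h_n/2\le e^{-h_n/2}.$$
Hence $Y_n=\sqrt{S_n/T_n}\,\exp(\frac12\sum_{i\le n}h_i)$ is a supermartingale with $Y_0=1$. The claim follows from $S_n/T_n\ge1/c$ and monotone convergence. ∎

For the converses we use environments that consist of a single play, so that the real probability is $\delta_{x_n}$. Put $w_n=p_n(\{x_n\})$. The atom $x_n$ contributes $(\sqrt{w_nS_n/S_{n-1}}-1)^2$ to $h_n$. In such an environment, learning therefore implies
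$$w_nS_n/S_{n-1}\to1.\tag{6}$$

**Theorem 3.** *There is a safe strategy over $X$ that learns every strategy if and only if $X$ is SCT₂.*

*Proof.* Assume SCT₂. Build $S$ as in the proof of Theorem 1, using Lemma 3(b) in place of Lemma 3(a). Then $S$ is safe.

Consider an environment for $T=T^e$. If (2) holds in round $n-1$, then it holds in round $n$ for $p_n$-almost every $x_n$. By absolute continuity it holds almost surely under the real probability. Thus $T_n\le2^{e+2}S_n$ almost surely for all $n$, and Lemma 5 shows that $S$ learns $T$.

Conversely, suppose that $S$ learns every strategy. From names of $x,x'\in X$, compute a name of $p=(\delta_x+\delta_{x'})/2$. Run $S$ on the two plays
$$p,x,p,x,\dots\qquad\text{and}\qquad p,x',p,x',\dots.$$
If $x=x'$, safety gives $S_n\le1$ in both plays.

If $x\ne x'$, we may assume by symmetry that some $u$ lies in $x\setminus x'$. The first play is then an environment for the strategy with bets $2^n1_{[u]}$. By (6), $S_n/S_{n-1}\to2$, so $S_n>1$ for some $n$.

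Thus $x\ne x'$ if and only if the capital exceeds 1 at some time in one of the two plays. This is semidecidable, so $X$ is SCT₂. ∎

**Corollary 1.** *An effectively complete space has a strongly optimal strategy if and only if it is SCT₂. In that case every computable measure on $X$ or $X^\omega$ has an optimal test and an optimal integral test. A quasi-Polish space satisfies the statements of Theorem 2 if and only if it is Hausdorff.*

*Proof.* A strongly optimal strategy learns every strategy by Lemma 5, so Theorem 3 gives SCT₂. The converse and the claim about tests follow from Proposition 1 and Theorem 1.

Relative to a suitable oracle, a quasi-Polish space is effectively complete, and a countably based Hausdorff space is SCT₂. The last claim therefore follows by relativizing Proposition 1. ∎

### 5.2 Independence from names

Regularity is exactly what is needed for the learner to be a superfarthingale, that is, a function of the moves alone. The necessity proof is a diagonal argument in the style of Putnam [13], in which the diagonalizing move comes from a failure of regularity.

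**Theorem 4.** *For a countably based $T_0$ space $X$, the following are equivalent.*

1. *$X$ is metrizable.*
2. *Relative to some oracle, there is a c.e. superfarthingale that is strongly optimal for the extensional strategies.*
3. *Relative to some oracle, there is a c.e. superfarthingale that learns every extensional strategy.*

*If $X$ is SCT₃, then 2 and 3 hold without an oracle.*

*Proof.* (1 ⇒ 2). A countably based metrizable space is SCT₃ relative to some oracle, so assume SCT₃. We cut down continuous approximations, as Hoyrup and Rojas [7] do for integral tests.

Let $O$ be a finite union of base sets. By Section 2.1, $1_O$ is the increasing limit of computable functions $b_k:X\to[0,1]$. The integral $\int b_k\,dp$ is computable in $p$, because both it and $\int(1-b_k)\,dp$ can be approximated from below. The indicator of $\{p:p(O)>q\}$ equals
$$\sup_k\min\Big\{1,\ k\Big(\int b_k\,dp-q\Big)^+\Big\}.$$
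Taking finite products and maxima, we can therefore write every c.e. function on $(\mathcal M\times X)^n$, uniformly, as an increasing limit of non-negative computable functions with known bounds.

For an extensional $T$, let $f_{n,k}\uparrow T_n+2^{-n}$ be such a sequence. Put $T'_0=2$ and, for $\pi\in(\mathcal M\times X)^{n-1}$,
$$T'_n(\pi,p,x)=\sup\Big\{f_{n,k}(\pi,p,x):\int f_{n,k}(\pi,p,\cdot)\,dp<T'_{n-1}(\pi)\Big\}.$$
The integral is computable in $(\pi,p)$, so the condition in braces is c.e. open. Hence $T'_n$ is c.e., and $T'$ is solvent by monotone convergence.

As long as $T$ is solvent, induction shows that every $k$ satisfies the condition and that (2) holds. The sum $\sum_e2^{-e-2}(T^e)'$ over all extensional strategies is the required superfarthingale.

(2 ⇒ 3). This follows from Lemma 5.

(3 ⇒ 1). We work relative to the oracle, and let $S$ be the superfarthingale. The strategies used for the converse in Theorem 3 are extensional, so $X$ is SCT₂. By Urysohn's metrization theorem, it suffices to show that $X$ is regular.

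Suppose it is not. Then there are a base set $U$ and a point $x\in U$ such that $x$ and $F=X\setminus U$ have no disjoint neighbourhoods. In particular $X$ has at least two points. Choose points $a,b$ with disjoint base neighbourhoods $N_a,N_b$, and put $p=(\delta_a+\delta_b)/2$.

Define a strategy $T$ as follows. If $n=1$ or $n$ is even, let $T_n=T_{n-1}$. For odd $n\ge3$, let
$$T_n=2T_{n-1}\Big(1[x_{n-1}\in U,\ x_n\in N_a]+1[x_{n-1}\ne x_1,\ x_n\in N_b]\Big).$$
By SCT₂ these functions are c.e., so $T$ is an extensional strategy.

We build a play that starts with $(\delta_x,x)$. Suppose that an odd number of rounds $\pi$ has been played, with $S(\pi)\le1$. For $v\in\{a,b\}$, put
$$O_v=\{w\in X:S(\pi,\delta_w,w,p,v)>S(\pi)\}.$$
These sets are open, because $S$ is lower semicontinuous and $w\mapsto\delta_w$ is continuous. They are disjoint, because
$$\tfrac12S(\pi,\delta_w,w,p,a)+\tfrac12S(\pi,\delta_w,w,p,b)\le S(\pi,\delta_w,w)\le S(\pi).$$
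So either $x\notin O_a$, or some $w\in F$ lies outside $O_b$. In the first case append $(\delta_x,x,p,a)$. In the second case append $(\delta_w,w,p,b)$.

In each round of the resulting play, the measure induced by $T$ is the point mass at the actual outcome. So the play is an environment for $T$, and (6) gives $S_{n+2}/S_n\to2$. But $0<S_n\le1$ for all $n$, a contradiction. ∎

Example 1 separates the three conditions. Over $\mathbb R_{\mathbb R\setminus\mathbb Q}$ one safe strategy learns all strategies, but no oracle gives a strongly optimal strategy. Over $\mathbb R_{\mathbb Q}$ there is a strongly optimal strategy, but no oracle gives a superfarthingale that learns all extensional strategies.
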